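\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
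\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof for Learning a Latent Simplex\\ in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent simplex problem, the columns of a matrix $\mA\in\mathbb{R}^{d\times n}$ are noisy copies of points in an unknown simplex with $k$ vertices, and the task is to estimate these vertices. Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou (ICLR, 2021) solve it in $\widetilde{O}(\nnz(\mA)+(n+d)\poly(k))$ time under an assumption on the singular values of $\mA$, where $\nnz(\mA)$ counts the non-zero entries. We give a short, self-contained proof of their theorem. The proof needs a weaker assumption on the singular values, improves the error bound by a factor of $\sqrt{k}$, and leaves no logarithms in the running time.

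The original analysis passes through spectral low-rank approximation and tracks angles between subspaces in every iteration. We use a linear map to $\mathbb{R}^k$ that has bounded norm and does not collapse the span of the simplex. Two variance computations show that such a map can be found and applied in input-sparsity time. One conditioning argument, as in the Isolation Lemma, then shows that each random direction in $\mathbb{R}^k$ uncovers a new vertex.
\end{abstract}

\section{Introduction}

We revisit the task of recovering the vertices $\mM_{*,1},\ldots,\mM_{*,k}\in\mathbb{R}^d$ of a simplex from $n$ perturbed points of that simplex. The perturbation is bounded only in spectral norm, so every observed point may be far from the simplex. Bhattacharyya and Kannan \cite{BK20} introduced this problem as a common generalization of topic models, mixed membership stochastic block models and adversarial clustering, and solved it in time roughly $k\cdot\nnz(\mA)$. Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou \cite{BBKWZ21} removed the factor $k$ under one further assumption. Our purpose is to give a simpler proof of their result. The model is the following.

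\begin{definition}[Latent Simplex Model]
\label{def:model}
Let $\mM\in\mathbb{R}^{d\times k}$, and let every column of $\mP\in\mathbb{R}^{d\times n}$ be a convex combination of the columns of $\mM$. The input is a matrix $\mA$ with $\|\mA-\mP\|_2\le\sigma\sqrt{n}$. The following conditions hold for parameters $\sigma,\alpha,\phi>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item\label{a1} \textbf{Well-Separateness.} Each column of $\mM$ is at distance at least $\alpha\max_\ell\|\mM_{*,\ell}\|_2$ from the span of the other columns.
\item\label{a2} \textbf{Proximate Latent Points.} Each $\ell\in[k]$ has a set $\cS_\ell$ of at least $\delta n$ indices $j$ with $\|\mP_{*,j}-\mM_{*,\ell}\|_2\le4\sigma/\sqrt{\delta}$.\footnote{This is the radius in \cite{BK20} and in the proofs of \cite{BBKWZ21} (see Lemma 5.14 there). The radius $4\sigma/\delta$ in Definition 1.1 of \cite{BBKWZ21} is a misprint, under which the theorem would be false. Indeed, let $\mA=\mP$ consist of $n/k$ copies of each basis vector $e_1,\ldots,e_k$, with mean $\bar e$, and let $\sigma=\delta^2\to0$. For every $\tau\in[0,\sigma/\delta]$, the vertices $e_\ell+\tau(e_\ell-\bar e)$ would fit this input with $\alpha=1/2$. They range over a distance $\Omega(\sigma/\delta)$, far more than $\sigma/\sqrt\delta$.}
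\item\label{a3} \textbf{Spectrally Bounded Perturbation.} We have $\sigma/\sqrt{\delta}\le\alpha^2\min_\ell\|\mM_{*,\ell}\|_2/(ck^9)$, where $c$ is a large enough constant. Any $c\ge10^4$ suffices here.
\item\label{a4} \textbf{Significant Singular Values.} We have $\sigma_k(\mA)>\phi\,\sigma_{k+1}(\mA)$ and $\|\mA-\mA_k\|_F^2\le\phi\,\sigma_{k+1}(\mA)^2$, where $\mA_k$ is the rank-$k$ truncated SVD of $\mA$ and $\phi\le\nnz(\mA)/(n\cdot\poly(k))$.
\end{enumerate}
\end{definition}

The first three assumptions come from \cite{BK20}, and the last from \cite{BBKWZ21}. We use the last one only through its consequence
\begin{equation}
\label{eq:tail}
\|\mA-\mA_k\|_F^2\le\sigma_k(\mA)\,\sigma_{k+1}(\mA),
\end{equation}
so we need neither the value of $\phi$ nor the upper bound on it. Write $\mA_\cR$ for the average of the columns of $\mA$ indexed by $\cR\subseteq[n]$.

\begin{theorem}[Learning a Latent Simplex in Input-Sparsity Time]
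\label{thm:main}
Let $k\ge2$, and let $\mA$ satisfy Definition~\ref{def:model}, where Assumption~\ref{a4} may be weakened to \eqref{eq:tail}. There is an algorithm that takes $\mA$, $k$ and $\delta$, runs in $O(\nnz(\mA)+nk^4+dk^6)$ time, and returns sets $\cR'_1,\ldots,\cR'_k\subseteq[n]$ together with their averages. With probability at least $1-1/\sqrt{k}$, the columns of $\mM$ can be ordered so that
\[
\|\mA_{\cR'_\ell}-\mM_{*,\ell}\|_2\le\frac{300k^{3.5}}{\alpha}\cdot\frac{\sigma}{\sqrt{\delta}}\qquad\text{for all }\ell\in[k].
\]
\end{theorem}

This implies Theorem 1.1 of \cite{BBKWZ21}, which has $300k^4$ in the error bound and success probability $1-1/\Omega(\sqrt k)$. The additive term in their running time is written $(n+d)\poly(k/\phi)$ in their introduction, and $(n+d)\poly(k)$ where the theorem is restated and proved. We obtain the form that is free of $\phi$. Section~\ref{sec:overview} presents the algorithm and compares it with earlier work, and Section~\ref{sec:analysis} proves the theorem.

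\section{Preliminaries}

For a matrix $\mX$, we write $\mX_{*,j}$ for its $j$-th column, $\Span(\mX)$ for its column span, and $\sigma_1(\mX)\ge\sigma_2(\mX)\ge\cdots$ for its singular values, padded with zeros. We use the inequalities of Markov and Chebyshev, and Weyl's inequality $\sigma_i(\mX+\mZ)\le\sigma_i(\mX)+\|\mZ\|_2$. As usual, arithmetic operations and random draws have unit cost, and the SVD of a $d\times m$ matrix costs $O(dm^2)$.

Our algorithm is invariant under scaling, so in the analysis we take $\max_\ell\|\mM_{*,\ell}\|_2=1$. Then $\alpha\le1$, and Assumption~\ref{a1} says that
\begin{equation}
\label{eq:sep}
\|\mM x\|_2\ge\alpha\|x\|_\infty\qquad\text{for all }x\in\mathbb{R}^k.
\end{equation}
Let $\mE=\mA-\mP$ and $s=\lceil\delta n\rceil$, and shrink each $\cS_\ell$ to size exactly $s$. We define a noise level $\eta$ and an accuracy $\epsilon$, both of which are bounded by Assumption~\ref{a3}:
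\begin{equation}
\label{eq:small}
\eta:=\frac{\sigma}{\sqrt\delta}\le\frac{\alpha^2}{10^4k^9},
\qquad\qquad
\epsilon:=\frac{120k^{3.5}\eta}{\alpha}\le\frac{\alpha}{240k^{3.5}}.
\end{equation}
Finally, write $\mP=\mM\mW$, where the columns of $\mW$ are probability vectors. The \emph{weight} of vertex $\ell$ in a non-empty set $\cR$ is $w_\ell(\cR)=\frac{1}{|\cR|}\sum_{j\in\cR}\mW_{\ell,j}$. These weights sum to $1$, and $\mP_\cR=\sum_\ell w_\ell(\cR)\mM_{*,\ell}$.

\section{Technical Overview}
\label{sec:overview}

\paragraph{Our Techniques.}
As in \cite{BK20}, we suppress the noise by averaging. It then suffices to find, for each vertex, a set of about $s$ indices in which that vertex has weight close to $1$.

\begin{lemma}[Subset Smoothing]
\label{lem:smooth}
For every non-empty $\cR\subseteq[n]$ and every $\ell\in[k]$,
\[
\|\mA_\cR-\mP_\cR\|_2\le\eta\sqrt{s/|\cR|}
\qquad\text{and}\qquad
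\|\mP_\cR-\mM_{*,\ell}\|_2\le2(1-w_\ell(\cR)).
\]
\end{lemma}
\begin{proof}
The first vector is $\mE\mathbf{1}_\cR/|\cR|$, and $\|\mE\|_2\le\eta\sqrt{s}$. The second is $\sum_{b\ne\ell}w_b(\cR)(\mM_{*,b}-\mM_{*,\ell})$.
\end{proof}

We look for these sets in a $k\times n$ matrix $\mB=\mL\mA$. The map $\mL$ must not amplify the noise much, and must not collapse the simplex. Precisely, we require
\begin{equation}
\label{eq:good}
\|\mL\|_2\le\sqrt{2k}
\qquad\text{and}\qquad
\|\mL x\|_2\ge\tfrac12\|x\|_2\quad\text{for all }x\in\Span(\mM).
\end{equation}
Inequality \eqref{eq:tail} makes the noise small even in Frobenius norm, so a single CountSketch yields an orthonormal basis $\mY$ of a subspace near $\Span(\mM)$. The choice $\mL=\mY^T$ would satisfy \eqref{eq:good}, but forming $\mY^T\mA$ costs $k\cdot\nnz(\mA)$. We therefore keep only about a $1/k$ fraction of the rows of $\mA$, along with $\poly(k)$ rows chosen according to the row norms of $\mY$. This cancels the factor $k$. No row is rescaled by more than $k$, which keeps $\|\mL\|_2$ small.

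We then find the vertices one at a time, each by optimizing in a Gaussian direction orthogonal to the earlier estimates. Call the absolute inner product of a vertex with this direction its score. The analysis needs only that the highest score belongs to a new vertex and is not nearly tied. This holds because, by Well-Separateness, the score of a new vertex is still spread out after we condition on the scores of the other new vertices.

\begin{mdframed}[frametitle={Algorithm 1: Learning a Latent Simplex from a Sample of Rows},frametitlerule=true,nobreak=true]
\textbf{Input:} A matrix $\mA\in\mathbb{R}^{d\times n}$, an integer $k\ge2$, and $s=\lceil\delta n\rceil$.
\begin{enumerate}
\item Let $m=80k^3$. Let $\mC\in\mathbb{R}^{n\times m}$ have one non-zero entry in each row $j$, a uniform sign $\xi_j$ in a uniform column $h(j)$, with all choices independent. Let $\mY\in\mathbb{R}^{d\times k}$ hold the top $k$ left singular vectors of $\mA\mC$, and let $y_1,\ldots,y_d\in\mathbb{R}^k$ be its rows.
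\item Let $p_i=\min\{1,\;1/k+160k^2\|y_i\|_2^2\}$. Let $\mD$ be diagonal with independent entries, where $\mD_{i,i}$ is $1/p_i$ with probability $p_i$ and $0$ otherwise. Abort if $\nnz(\mD\mA)>2\mu$, where $\mu=\nnz(\mA)/k+160k^3n$. Otherwise let $\mL=\mY^T\mD$ and compute $\mB=\mL\mA$.
\item For $t=1,\ldots,k$:
\begin{enumerate}
\item Let $\mPi$ project $\mathbb{R}^k$ onto the orthogonal complement of $\mB_{\cR_1},\ldots,\mB_{\cR_{t-1}}$.
\item Draw $g\sim\mathcal{N}(0,\mI_k)$, and let $\cR_t$ maximize $|\mPi g\cdot\mB_\cR|$ over all $\cR\subseteq[n]$ of size $s$.
\end{enumerate}
\item Obtain $\cR'_t$ from $\cR_t$ by deleting every index that lies in more than one of $\cR_1,\ldots,\cR_k$.
\end{enumerate}
\textbf{Output:} The sets $\cR'_1,\ldots,\cR'_k$ and the vectors $\mA_{\cR'_1},\ldots,\mA_{\cR'_k}$.
\end{mdframed}

In Step 3(b), it is enough to compare the $s$ largest with the $s$ smallest entries of $\mB^T\mPi g$. Step 4 serves only to let us compute all $k$ averages in one pass over $\mA$.

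\paragraph{Prior Work.}
The plan of compressing $\mA$ once and then iterating on the compressed matrix is due to \cite{BBKWZ21}. Their analysis consists of fourteen statements, which include the spectral-Frobenius low-rank approximation of \cite{CEMMP15,CMM17}, Wedin's $\sin\Theta$ theorem \cite{Wed72}, and five results of \cite{BK20}. It compares the computed subspace with the top singular subspace of $\mA$, and then with $\Span(\mM)$. In each iteration it compares the subspaces that remain after projection, separates all pairs of remaining vertices, and argues separately that no vertex is found twice. Here, \eqref{eq:good} is all that the iterations need to know about the compression, and Lemma~\ref{lem:round} is the entire analysis of an iteration. None of the results just listed is used.

Step 3 is the loop of \cite{BK20}, run on $\mB$. Nadisic, Gillis and Kervazo \cite{NGK23} observe that this loop is a smoothed form of vertex component analysis \cite{NB05}. They also note that one should maximize the absolute value of the average, as we do, rather than take the entries of largest absolute value. For their guarantee they appeal to the earlier analysis. Bhattacharyya, Kannan and Kumar \cite{BKK23} use random directions to learn more general polytopes, with an algorithm that starts from an SVD of $\mA$.

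The individual tools below are known. The lower bound on $\sigma_k(\mP)$ and the passage from a gap in scores to a weight near $1$ adapt steps of \cite{BK20,BBKWZ21}. CountSketch as a subspace embedding is from \cite{CW13}, and its second moment analysis is from \cite{MM13,NN13}. The variance bound for row sampling follows \cite{DKM06}, and mixing leverage scores with uniform probabilities appears in \cite{MMY15}. The conditioning argument is that of the Isolation Lemma \cite{MVV87} and of the winner gap bound of Beier and V\"ocking \cite{BV06}.

\section{Full Analysis}
\label{sec:analysis}

We now prove that Algorithm 1 meets the guarantee of Theorem~\ref{thm:main}. The first three lemmas establish \eqref{eq:good}, and the fourth handles one iteration. We begin with the only use of \eqref{eq:tail}.

\begin{lemma}[Noise in Frobenius Norm]
\label{lem:noise}
We have $\Span(\mP)=\Span(\mM)$ and $\|\mE\|_F\le\gamma/(50k^4)$, where $\gamma=\sigma_k(\mP)>0$.
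\end{lemma}
\begin{proof}
Let $y=\mM x$ be a unit vector. Since $1=\sum_\ell x_\ell\,(y\cdot\mM_{*,\ell})$ and $\|x\|_\infty\le1/\alpha$ by \eqref{eq:sep}, some $\ell$ has $|y\cdot\mM_{*,\ell}|\ge\alpha/k$. Then $|y\cdot\mP_{*,j}|\ge\alpha/k-4\eta\ge\alpha/(2k)$ for all $j\in\cS_\ell$. Hence $\|\mP^Ty\|_2\ge\alpha\sqrt{s}/(2k)$ for every unit vector $y$ in the $k$-dimensional space $\Span(\mM)\supseteq\Span(\mP)$. So the two spans agree, and $\gamma\ge\alpha\sqrt{s}/(2k)$. By \eqref{eq:small},
\[
\|\mE\|_2\le\eta\sqrt s\le\theta\gamma,\qquad\text{where }\theta=1/(5000k^8).
\]
By Weyl's inequality, $\sigma_k(\mA)\le(1+\theta)\gamma$ and $\sigma_{k+1}(\mA)\le\theta\gamma$. Let $\mQ$ be the orthogonal projection onto $\Span(\mP)+\Span(\mA_k)$. It has rank at most $2k$, and $(\mI-\mQ)\mE=(\mI-\mQ)(\mA-\mA_k)$. Thus \eqref{eq:tail} gives
\[
\|\mE\|_F^2\le\|\mQ\mE\|_F^2+\|\mA-\mA_k\|_F^2\le2k\theta^2\gamma^2+(1+\theta)\theta\gamma^2\le2\theta\gamma^2=\Big(\frac{\gamma}{50k^4}\Big)^2.\qedhere
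\]
\end{proof}

The sketch $\mC$ preserves Frobenius norms on average, so the noise is still small in $\mA\mC$.

\begin{lemma}[Locating the Span]
\label{lem:span}
With probability at least $1-1/(5k)$, every $x\in\Span(\mM)$ satisfies $\|x-\mY\mY^Tx\|_2\le\|x\|_2/(10\sqrt{k})$.
\end{lemma}
\begin{proof}
Let $\mP=\mU\mathbf{\Sigma}\mV^T$ be the rank-$k$ SVD, and let $v_1,\ldots,v_n\in\mathbb{R}^k$ be the rows of $\mV$. Then
\[
\mV^T\mC\mC^T\mV-\mI=\sum_{i<j}\xi_i\xi_j\,\mathbf{1}[h(i)=h(j)]\,(v_iv_j^T+v_jv_i^T).
\]
The products $\xi_i\xi_j$ are orthonormal and independent of $h$. So the expected squared Frobenius norm of this sum is at most $\frac4m\sum_{i<j}\|v_i\|_2^2\|v_j\|_2^2\le2k^2/m=1/(40k)$. Also $\Ex\|\mE\mC\|_F^2=\|\mE\|_F^2$, because $\Ex[\mC\mC^T]=\mI$. By Markov's inequality, each of the bounds
\[
\|\mV^T\mC\mC^T\mV-\mI\|_2\le\tfrac12,\qquad\qquad\|\mE\mC\|_2\le\sqrt{10k}\,\|\mE\|_F
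\]
fails with probability at most $1/(10k)$. Suppose both hold. The first gives $\sigma_k(\mP\mC)\ge\gamma/2$, so each unit vector $x\in\Span(\mM)$ equals $\mP\mC z=\mA\mC z-\mE\mC z$ for some $z$ with $\|z\|_2\le2/\gamma$. By Weyl's inequality, $\|(\mI-\mY\mY^T)\mA\mC\|_2=\sigma_{k+1}(\mA\mC)\le\|\mE\mC\|_2$. Therefore, by Lemma~\ref{lem:noise},
\[
\|(\mI-\mY\mY^T)x\|_2\le2\|\mE\mC\|_2\cdot\frac2\gamma\le\frac{4\sqrt{10k}}{50k^4}\le\frac{1}{10\sqrt k}.\qedhere
\]
\end{proof}

Next we show that most of the rows can be discarded.

\begin{lemma}[Sampling the Rows]
\label{lem:sample}
Fix $\mY$ satisfying the conclusion of Lemma~\ref{lem:span}. With probability at least $1-1/(5k)$, Step 2 does not abort and $\mL$ satisfies \eqref{eq:good}.
\end{lemma}
\begin{proof}
Note that $\sum_i\|y_i\|_2^2=k$. The count $\nnz(\mD\mA)$ is a sum of independent variables in $[0,n]$, with mean at most $\mu$ and hence variance at most $n\mu$. By Chebyshev's inequality, it exceeds $2\mu$ with probability at most $n/\mu\le1/(10k)$.

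The matrix $\mL\mY-\mI=\sum_i(\mD_{i,i}-1)y_iy_i^T$ is a sum of independent terms of mean zero, so
\[
\Ex\|\mL\mY-\mI\|_F^2=\sum_{i:\,p_i<1}\Big(\frac1{p_i}-1\Big)\|y_i\|_2^4\le\sum_i\frac{\|y_i\|_2^2}{160k^2}=\frac1{160k}.
\]
Thus $\|\mL\mY-\mI\|_2\le1/4$, except with probability $1/(10k)$. Suppose this holds. The entries of $\mD$ lie in $[0,k]$, so $\mL\mL^T=\mY^T\mD^2\mY\preceq k\,\mY^T\mD\mY\preceq2k\,\mI$. This is the first half of \eqref{eq:good}. For the second half, a unit vector $x\in\Span(\mM)$ has $\|\mY^Tx\|_2\ge9/10$, and so
\[
\|\mL x\|_2\ge\|\mL\mY\mY^Tx\|_2-\|\mL\|_2\,\|x-\mY\mY^Tx\|_2\ge\frac34\cdot\frac9{10}-\frac{\sqrt{2}}{10}\ge\frac12.\qedhere
\]
\end{proof}

We turn to the inductive step, which uses nothing about $\mL$ beyond \eqref{eq:good}.

\begin{lemma}[Isolating a New Vertex]
\label{lem:round}
Fix $\mL$ satisfying \eqref{eq:good}, an index $t\in[k]$, and sets $\cR_\ell$ of size $s$ with $w_\ell(\cR_\ell)\ge1-\epsilon$ for all $\ell<t$. With probability at least $1-1/(2k^{1.5})-5^{-k}$ over $g$, there is an $a\ge t$ with $w_a(\cR_t)\ge1-\epsilon$.
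\end{lemma}
\begin{proof}
Let $\mN$ have columns $\mA_{\cR_1},\ldots,\mA_{\cR_{t-1}},\mM_{*,t},\ldots,\mM_{*,k}$. By Lemma~\ref{lem:smooth}, each column of $\mN-\mM$ has norm at most $\eta+2\epsilon\le3\epsilon$. By \eqref{eq:sep}, \eqref{eq:small} and \eqref{eq:good}, every $x\in\mathbb{R}^k$ satisfies
\[
\|\mL\mN x\|_2\ge\big(\alpha/2-\sqrt{2k}\cdot3k\epsilon\big)\|x\|_\infty\ge0.4\,\alpha\|x\|_\infty.
\]
That is, each column of the $k\times k$ matrix $\mL\mN$ is at distance at least $0.4\alpha$ from the span of the others. Let $u=\mL^T\mPi g$ and $X_b=u\cdot\mN_{*,b}$. Then $\cR_t$ maximizes $|u\cdot\mA_\cR|$ over sets of size $s$, and $X_b=0$ for $b<t$.

\emph{The largest $|X_b|$ is isolated.} Fix $a\ge t$, and let $z\in\mathbb{R}^k$ be a unit vector orthogonal to $\mL\mN_{*,b}$ for all $b\ne a$. These vectors include $\mB_{\cR_1},\ldots,\mB_{\cR_{t-1}}$, so $\mPi z=z$. Write $g=g'+\zeta z$, where $g'\perp z$ and $\zeta\sim\mathcal{N}(0,1)$ is independent of $g'$. Then
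\[
X_b=\mPi g'\cdot\mL\mN_{*,b}+\zeta\,(z\cdot\mL\mN_{*,b}).
\]
Given $g'$, the values $X_b$ with $b\ne a$ are fixed, while $X_a$ is Gaussian with standard deviation at least $0.4\alpha$, and hence has density at most $1/\alpha$. With $\Delta=\alpha/(4k^{2.5})$, it follows that
\[
\Pr\Big[\,0\le|X_a|-\max_{b\ne a}|X_b|\le\Delta\,\Big]\le\frac{2\Delta}{\alpha}=\frac1{2k^{2.5}}.
\]
Moreover, $\Pr[\|g\|_2^2>8k]\le e^{-2k}\,\Ex\, e^{\|g\|_2^2/4}=e^{-2k}2^{k/2}\le5^{-k}$. By a union bound, with the stated probability the displayed event occurs for no $a\ge t$, and $\|u\|_2\le\sqrt{2k}\sqrt{8k}=4k$. Assume this from now on.

Since $X_b=0$ for $b<t$, the maximum of $|X_b|$ over $b\in[k]$ is attained at some $a\ge t$. This $a$ has $|X_b|\le|X_a|-\Delta$ for all $b\ne a$. Now $X_a=u\cdot\mM_{*,a}$, and $|u\cdot\mM_{*,b}-X_b|\le4k\cdot3\epsilon\le\Delta/5$ by \eqref{eq:small}. Hence
\begin{equation}
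\label{eq:gap}
|u\cdot\mM_{*,b}|\le|X_a|-\tfrac45\Delta\qquad\text{for all }b\ne a.
\end{equation}

\emph{Vertex $a$ carries almost all the weight.} By Assumption~\ref{a2} and Lemma~\ref{lem:smooth}, $\|\mA_{\cS_a}-\mM_{*,a}\|_2\le5\eta$. Using in turn this bound, the optimality of $\cR_t$, Lemma~\ref{lem:smooth} and \eqref{eq:gap}, we get
\begin{align*}
|X_a|-20k\eta\;\le\;|u\cdot\mA_{\cS_a}|\;\le\;|u\cdot\mA_{\cR_t}|
&\;\le\;\sum_bw_b(\cR_t)\,|u\cdot\mM_{*,b}|+4k\eta\\
&\;\le\;|X_a|-\tfrac45\Delta\,(1-w_a(\cR_t))+4k\eta.
\end{align*}
Therefore $1-w_a(\cR_t)\le30k\eta/\Delta=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:span} and~\ref{lem:sample}. Then apply Lemma~\ref{lem:round} for $t=1,\ldots,k$, each time exchanging the labels of vertices $a$ and $t$. Except with probability
\[
\frac{2}{5k}+\frac1{2\sqrt k}+\frac{k}{5^{k}}\le\frac1{\sqrt k},
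\]
we obtain $w_\ell(\cR_\ell)\ge1-\epsilon$ for all $\ell$. In that case
\[
\sum_{\ell}\sum_{j\in\cR_\ell}(1-\mW_{\ell,j})\le k\epsilon s\le s/10.
\]
An index $j$ lying in two sets $\cR_\ell$ and $\cR_{\ell'}$ contributes at least $1$ to this sum, because $\mW_{\ell,j}+\mW_{\ell',j}\le1$. So Step 4 deletes at most $s/10$ indices, and $|\cR'_\ell|\ge0.9s$. The terms $1-\mW_{\ell,j}$ are non-negative, so $1-w_\ell(\cR'_\ell)\le\epsilon/0.9$. Since $\eta\le\epsilon/120$, Lemma~\ref{lem:smooth} gives
\[
\|\mA_{\cR'_\ell}-\mM_{*,\ell}\|_2\le\frac{\eta+2\epsilon}{0.9}\le2.5\,\epsilon=\frac{300k^{3.5}}{\alpha}\cdot\frac{\sigma}{\sqrt\delta}.
\]

It remains to bound the running time. Step 1 takes $O(\nnz(\mA)+n+dk^6)$ time to form $\mA\mC$ and its SVD. Step 2 spends $O(k)$ time on each of at most $2\mu$ non-zero entries of $\mD\mA$, and takes $O(\nnz(\mA)+nk^4+dk)$ time in all. Each iteration of Step 3 takes $O(nk+k^3)$ time, using linear-time selection. Step 4 takes $O(nk)$ time. The sets $\cR'_\ell$ are disjoint, so their averages cost $O(\nnz(\mA)+n+dk)$ together. The total is $O(\nnz(\mA)+nk^4+dk^6)$.
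\end{proof}

\end{document}
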